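# A Half-Precision Threshold for the Validity of Monte Carlo Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo Arithmetic (MCA) estimates the accuracy of a floating-point program from the spread of randomly perturbed runs. Existing confidence intervals control the sampling error of this estimate. They do not control its model error: the runs may agree with each other and all be wrong. We determine, up to an additive constant, how many bits the runs must share on intermediate results to exclude this.

Consider MCA at virtual precision $t$, with every operation perturbed, no overflow or underflow, and $\max(8,\,4+\frac14\log_2N)$ guard bits for $N$ operations. Suppose that $n\geqslant19$ runs take the same branches as a reference run, share two bits with it on every intermediate result, and share $\frac t2+\frac14\log_2M+5$ bits with it on the operands of the $M$ nonlinear products, quotients and square roots. For every program built from $+,-,\times,/,\sqrt{\ }$ and comparisons, the probability that this happens while the exact result lies outside the range of the samples is at most $(1+n/19)\,0.95^n$. Thus 93 runs give 95% confidence, whatever the size of the program. Conversely, for large $t$ and an MCA reference run, lowering the threshold by a number of bits independent of $t$ and $M$ admits programs whose samples all equal 1 to nearly $t$ bits, with high probability, and whose exact result is 2. Recognizing such failures is PosSLP-hard.

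## 1 Introduction

Floating-point (FP) operations are rounded, and in a large simulation it is difficult to know how many digits of the result survive. Interval arithmetic gives guaranteed bounds, but they often grow too fast to be useful. Stochastic arithmetic, in the form of CESTAC [Vig04] or MCA [SP97], runs the program several times with random perturbations and keeps the digits on which the runs agree.

Sohier, de Oliveira Castro, Févotte, Lathuilière, Petit and Jamond [S+21] gave this procedure sound confidence intervals. Their intervals say how many digits a further run will share with a given reference. The user also wants to know how many digits are shared with the unknown exact result. In [S+21] the gap between these two questions is attributed to *model error*, and its detection is identified as the next problem to solve.

In this paper we give a sound test for model error in MCA. The arithmetic is left unchanged, and the test reads only the intermediate values of the runs. It assumes no normality, centering or first-order approximation, and the number of runs does not depend on the program. Its main requirement is that the operands of nonlinear operations keep somewhat more than half of their bits. We also prove that this requirement is optimal up to an additive constant.

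Section 2 recalls MCA and earlier work. Section 3 defines the test and summarizes the results. Section 4 proves that MCA is reliable above the threshold, and Section 5 that it can fail completely below. Section 6 discusses the remaining limitations.

## 2 Background on Stochastic Arithmetic

### 2.1 Monte Carlo Arithmetic

Let $P$ be the machine precision, $t\geqslant5$ the virtual precision, $u=2^{-t}$ and $\gamma=2^{t-P}$. The exponent range is unbounded. For $y\neq0$ write $e(y)=\lfloor\log_2|y|\rfloor+1$.

We use the "random rounding" variant of MCA, as defined in [S+21]. If an operation has the exact result $Y$ on the current operands, the run stores
$$X=\operatorname{round}(Y+a\xi),\qquad a=2^{e(Y)-t},$$
with $a=0$ when $Y=0$. Here $\xi$ is a fresh uniform variable on $(-\frac12,\frac12)$, and round denotes rounding to nearest on $P$ bits. Every operation is perturbed, including those whose result is representable. For a computation of $N$ operations we assume
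$$P-t\geqslant\max\left(8,\ 4+\tfrac14\log_2N\right),\quad\text{that is,}\quad \gamma\leqslant2^{-8}\ \text{ and }\ \gamma^2\sqrt N\leqslant2^{-8}.\tag{1}$$

Write the local error as $\varepsilon=X-Y=a\xi+\rho$, where $\rho$ comes from the final rounding. Then
$$|\rho|\leqslant a\gamma,\qquad |\mathbb E[\rho\mid\text{past}]|\leqslant \tfrac12a\gamma^2,\qquad a\leqslant2u|Y|,\qquad|\varepsilon|\leqslant2u|Y|.\tag{2}$$
Indeed, consecutive FP numbers near $Y$ are at most $h=2a\gamma$ apart. The function $\operatorname{round}(z)-z$ has a primitive that vanishes at these numbers and takes values in $[-h^2/8,0]$. Its average over an interval of length $a$ is therefore at most $h^2/(8a)$ in absolute value. The other three bounds are immediate.

### 2.2 From significant digits to correct digits

The classical justification of CESTAC expands the result to first order in the local errors and assumes that these are centered [CV88, Vig04]. The CADNA library [JC08] protects this expansion by *self-validation*: it reports products of two values without significant digits, and divisions by such values. It also reports unstable branches. The idea of monitoring nonlinear operations comes from this work. Kahan [Kah96] gave examples on which randomized recomputation is misleading.

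Rigorous results are mostly a priori bounds for particular classes of algorithms. Stochastic rounding has been analyzed for linear algebra kernels [CHM21], and for all sum-product algorithms whose errors are multilinear [OEPS24]. The latter work excludes products of two values that share a rounding error, because such products create a bias. Formally verified confidence radii are available for sums, dot products and affine computations [GAA26]. Sampling methods for condition numbers and interval bounds [KL94, KF04] apply to general programs, but assume that a linearization is adequate.

The Bernoulli estimator $\hat s_{\rm B}$ of [S+21] is the number of bits shared by all samples and a reference. It needs no distributional hypothesis, and our test can be read as applying it inside the program. We also use the classical fact that the range of independent samples encloses any non-extreme quantile with high probability [Wil41]. The difficulty is to show that the exact result is such a quantile, since the exact execution is never observed.

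### 2.3 Synthetic example

We use the ill-conditioned system of Kahan studied in [S+21]. Cramer's rule gives its first unknown as
$$\frac{0.1440\times0.8648-0.8642\times0.1441}{0.2161\times0.8648-1.2969\times0.1441}.$$
The numerator is about $-2\cdot10^{-8}$ and the denominator about $-10^{-8}$. Roughly 25 bits are lost to cancellation before the division. In Section 4.4 we find a virtual precision at which the samples can be certified.

## 3 Self-validation of a computation

### 3.1 Definitions

We fix a program and its input. Inputs and literals are constants. An execution is a sequence of *operations* $x_i=\varphi_i(x_1,\dots,x_{i-1})$ and *comparisons*. A comparison involves two values or constants, and its outcome is the sign ($-$, $0$ or $+$) of their difference. The next instruction depends only on the earlier outcomes, so loops are allowed. The program returns one of its values or a constant. Its result in real arithmetic is $x_{\rm real}$.

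We also fix a terminating *reference run*, with values $v_1,\dots,v_N$. It may be the IEEE run. It may also be an extra MCA run, on which all probabilities are then conditioned. From now on, $\varphi_1,\dots,\varphi_N$ are the operations of this run. An execution *follows the path* if its comparisons have the same outcomes as those of the reference.

The *box* is the set of vectors $v+d$ with $|d_i|\leqslant|v_i|/4$ for all $i$. For each operation we take a linear form $\ell_i$ and seminorms $L_i,L_i'$ of $(d_1,\dots,d_{i-1})$ such that, on the box, $\varphi_i$ is defined and
$$|\varphi_i(v+d)-\varphi_i(v)-\ell_i(d)|\leqslant L_i(d)\,L_i'(d).\tag{3}$$
For the basic operations, $\ell_i$ is the differential at $v$ and we use the following choices.

| Operation | $L_i(d)$ | $L_i'(d)$ |
|---|---|---|
| affine ($+$, $-$, product or quotient by a constant) | $0$ | $0$ |
| $x_a\times x_b$ | $\lvert d_a\rvert$ | $\lvert d_b\rvert$ |
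| $x_a/x_b$, or a constant divided by $x_b$ | $\lvert\ell_i(d)\rvert$ | $\frac43\lvert d_b/v_b\rvert$ |
| $\sqrt{x_a}$ | $\lvert\ell_i(d)\rvert$ | $\lvert d_a/v_a\rvert$ |

The remainders in the last three rows are $d_ad_b$, $-\ell_i(d)d_b/(v_b+d_b)$ and $-(\sqrt{v_a+d_a}-\sqrt{v_a})^2/(2\sqrt{v_a})$, which proves (3). Taylor's formula gives (3) for any other function that is $C^2$ on the box.

When $v_i=0$, we require $\varphi_i$ to be affine on the box and take $L_i=L_i'=0$. This is automatic for the basic operations. For a vector $b$ that vanishes wherever $v$ does, we write $\|b/v\|^2=\sum_{v_i\neq0}(b_i/v_i)^2$.

**Definition 1.** Let $X^1,\dots,X^n$ be the vectors of values of $n$ independent MCA runs, and let $d^k=X^k-v$. Put $\theta=2^{-8}$. The test *accepts* if:

- **(T1)** every run follows the path;
- **(T2)** every run lies in the box, that is, shares two bits with the reference on every value;
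- **(T3)** the nonlinearity index
$$D=2^t\left(\sum_{i:\,v_i\neq0}\left(\frac{\max_kL_i(d^k)\ \max_kL_i'(d^k)}{v_i}\right)^2\right)^{1/2}$$
is at most $\theta$.

The *strict* test also requires $e(Y_i^k)=e(v_i)$ whenever $v_i\neq0$, where $Y_i^k$ is the result of operation $i$ in run $k$ before it is perturbed.

A product whose operands have $s_a$ and $s_b$ significant bits adds about $4^{\,t-s_a-s_b}$ to $D^2$. If the runs are executed side by side, the test costs $O(n)$ per basic operation.

**Definition 2.** An execution is *admissible* if it computes $x_i=\varphi_i(x)(1+\eta_i)$ at its $i$-th operation, with $\sum_{i\leqslant N}\eta_i^2\leqslant(\theta u/2)^2$. Its comparisons are made on its own values, so it need not follow the path.

The exact execution is admissible.

### 3.2 Summary of the results

**Above the threshold**, the test is sound for every program (Theorem 1). Under (1), except with probability $(1+n/19)\,0.95^n$ for $n\geqslant19$, either the test rejects or the range of the samples contains the results of all admissible executions. With $M$ basic nonlinear operations, (T3) holds when their operands have
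$$s\geqslant\frac t2+\frac14\log_2M+5\tag{4}$$
significant bits (Corollary 1). The test accepts with high probability once $t$ is large enough in terms of a first-order condition number (Proposition 1).

**Below the threshold**, agreement between MCA runs gives no guarantee. For large $t$, and $M$ ranging from about $t$ to about $2^t$, we construct programs that miss (4) by a constant number of bits and whose samples agree on a wrong result (Theorem 2). In this regime, deciding whether the samples are right is PosSLP-hard (Corollary 2).

## 4 Accuracy above the Threshold

The proof considers the first place where an admissible execution violates one of the conditions of the test. This place does not depend on the $n$ samples. Up to it, the samples fall on either side of that execution with probability bounded below. Some of them therefore violate the same condition. Since only one place is examined, no union bound over the operations is needed.

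### 4.1 The sign of the accumulated noise

We use two published facts about $T=\sum c_i\xi_i$, where the $\xi_i$ are independent and uniform on $(-\frac12,\frac12)$ and $G^2=\sum c_i^2>0$.

- The sharp Khintchine inequality for uniform variables [LO95] states that $\mathbb E|T|\geqslant\sqrt{2/\pi}\,(\mathbb ET^2)^{1/2}$. Hence $\mathbb ET_+\geqslant G/\sqrt{24\pi}$.
- The cube slicing theorem [Bal86] states that the density of $T$, which is largest at $0$, is at most $\sqrt2/G$.

**Lemma 1.** Assume (1). Let $g_i\in\mathbb R$ and $w_i\geqslant0$ be deterministic, for $i\leqslant N$, with $G^2=\sum g_i^2w_i^2>0$. Let $\varepsilon_i=a_i\xi_i+\rho_i$ be an adapted sequence, where $\xi_i$ is uniform and independent of the past, $a_i\in[w_i,2w_i]$ is determined by the past, and $\rho_i$ satisfies the first two bounds of (2). Then
$$\mathbb P\left(\sum g_i\varepsilon_i>4\theta G\right)\geqslant\frac1{20}.$$
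If $a_i=w_i$ for all $i$, then $\mathbb P\left(\sum g_i\varepsilon_i>\frac{21}8\theta G\right)\geqslant\frac25$.

*Proof.* Put $S=\sum g_ia_i\xi_i$, $T=\sum g_iw_i\xi_i$ and $H=\sum g_i\rho_i$.

Split $H$ into a martingale and the sum of its conditional means. The martingale has $L^2$ norm at most $2\gamma G$. By the Cauchy–Schwarz inequality, the second part is at most $\gamma^2\sqrt N\,G$ in absolute value. Thus $\|H\|_{L^2}\leqslant3\theta G$.

For every convex function $f$,
$$\mathbb Ef(T)\leqslant\mathbb Ef(S)\leqslant\mathbb Ef(2T).$$
To see this, replace the amplitudes $a_i$ by $w_i$, or by $2w_i$, one at a time, starting with the last. When $a_i$ is replaced, the sum $U$ of the later terms is independent of the past and of $\xi_i$. For fixed $z$, the function $a\mapsto\mathbb Ef(z+g_ia\xi_i+U)$ is even and convex, hence nondecreasing for $a\geqslant0$. Each replacement therefore changes the expectation in the stated direction.

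Let $W=S+H-4\theta G$. Since $\mathbb P(T>0)=\frac12$,
$$\mathbb EW_+\geqslant\mathbb E(T-4\theta G)_+-\mathbb E|H|\geqslant\left(\frac1{\sqrt{24\pi}}-2\theta-3\theta\right)G>0.095\,G.$$
Since $\mathbb E(2T)_+^2=G^2/6$,
$$\|W_+\|_{L^2}\leqslant\|S_+\|_{L^2}+\|H\|_{L^2}\leqslant\left(\frac1{\sqrt6}+3\theta\right)G<0.42\,G.$$
The Cauchy–Schwarz inequality gives $\mathbb P(W>0)\geqslant(0.095/0.42)^2>\frac1{20}$.

If $a_i=w_i$ for all $i$, then $S=T$ and $\|H\|_{L^2}\leqslant\frac32\theta G$. By the density bound and Chebyshev's inequality, the second probability is at least
$$\mathbb P\left(T>\tfrac{85}8\theta G\right)-\mathbb P(|H|>8\theta G)\geqslant\frac12-\frac{85\sqrt2}8\,\theta-\left(\frac3{16}\right)^2>\frac25.\qquad\square$$

### 4.2 One run

For $j\leqslant N$ define
$$\Phi_j(d,d')=\Bigg(\sum_{i\leqslant j,\ v_i\neq0}\left(\frac{L_i(d)L_i'(d')}{v_i}\right)^2\Bigg)^{1/2}.$$
This is a seminorm in each argument, and it depends only on the first $j-1$ coordinates of each.

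A run $X$ is *good* if it follows the path, lies in the box and satisfies $\Phi_N(X-v,X-v)\leqslant\theta u$. For the strict test, a good run must also satisfy the condition on exponents. If the test accepts, then every run is good and
$$\Phi_j(d^k,d^l)\leqslant\theta u\qquad\text{for all }j,k,l.\tag{5}$$

A vector $x\in\mathbb R^j$ is *tame* if
$$x_i=\varphi_i(v)+\ell_i(x-v)+b_i\qquad(i\leqslant j),\tag{6}$$
where $b$ vanishes wherever $v$ does and $\|b/v\|\leqslant\frac{13}8\theta u$.

Put $q=\frac1{20}$ for the ordinary test and $q=\frac25$ for the strict test.

**Lemma 2.** Assume (1). Let $x\in\mathbb R^j$ be tame and let $\Psi:\mathbb R^j\to\mathbb R$ be convex, both deterministic. An MCA run $X$ satisfies
$$\mathbb P\big(X\text{ is good and }\Psi(X_1,\dots,X_j)<\Psi(x)\big)\leqslant1-q.$$

*Proof.* Write $\Delta=(X_1,\dots,X_j)-x$, and let the linear form $\lambda$ be a subgradient of $\Psi$ at $x$. On the event considered, $\lambda(\Delta)<0$.

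By (3), a good run satisfies $X_i=\varphi_i(v)+\ell_i(X-v)+R_i+\varepsilon_i$, where $R$ vanishes wherever $v$ does and $\|R/v\|\leqslant\theta u$. Subtracting (6) gives the triangular system
$$\Delta_i=\ell_i(\Delta)+\varepsilon_i+R_i-b_i.$$
Hence there are deterministic coefficients $g_i$, depending only on $\lambda$ and the $\ell_i$, such that
$$\lambda(\Delta)=\sum_{i\leqslant j}g_i\varepsilon_i+\sum_{i\leqslant j}g_i(R_i-b_i).\tag{7}$$

Consider the ordinary test. Let $w_i=2^{e(2v_i/3)-t}$, with $w_i=0$ when $v_i=0$, and let $G^2=\sum g_i^2w_i^2$. Since $u|v_i|\leqslant\frac32w_i$, the Cauchy–Schwarz inequality bounds the last sum of (7) in absolute value by
$$\tfrac32\left(1+\tfrac{13}8\right)\theta G\leqslant4\theta G.$$

On a good run, $|X_i-v_i|\leqslant|v_i|/4$ and $|X_i-Y_i|\leqslant|Y_i|/16$. It follows that $\frac23|v_i|\leqslant|Y_i|\leqslant\frac43|v_i|$, so that $a_i\in\{w_i,2w_i\}$. If $G=0$, then (7) vanishes on good runs and the event is empty. Assume $G>0$.

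Conditioning on goodness would change the law of the noise, so we modify the noise on the other runs instead. Draw $\xi_1,\xi_2,\dots$ in advance, with $\xi_i$ used by the $i$-th operation. Set $\tilde\varepsilon_i=\varepsilon_i$ if the run has followed the path up to operation $i$, $Y_i$ is defined, and $a_i\in\{w_i,2w_i\}$. Otherwise set $\tilde\varepsilon_i=w_i\xi_i$. This choice depends only on $\xi_1,\dots,\xi_{i-1}$, so Lemma 1 applies to $\tilde\varepsilon$.

On good runs $\tilde\varepsilon=\varepsilon$. The event of the lemma therefore implies $\sum g_i\tilde\varepsilon_i<4\theta G$, which has probability at most $\frac{19}{20}$.

For the strict test, take $w_i=2^{e(v_i)-t}\geqslant u|v_i|$, and keep $\varepsilon_i$ only when $a_i=w_i$. The last sum of (7) is then at most $\frac{21}8\theta G$ in absolute value, and the second part of Lemma 1 applies. $\square$

### 4.3 A confidence interval for the exact result

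Let
$$\alpha_n=(1-q)^n+nq(1-q)^{n-1}.$$
For the ordinary test, $\alpha_n=(1+n/19)\,0.95^n$. Appendix A gives the resulting numbers of runs.

**Theorem 1.** Take any program, input and reference run as in Section 3.1, and assume (1). Let $n\geqslant(1-q)/q$. With probability at least $1-\alpha_n$, either the test rejects or both of the following hold:

1. every admissible execution, and in particular the exact one, is well defined and follows the path;
2. the result of every admissible execution lies between the smallest and the largest of the $n$ sampled results.

The same bound holds when item 2 is replaced by "$\Psi(x)\leqslant\max_k\Psi(X^k)$ for every admissible $x$", for any convex function $\Psi:\mathbb R^N\to\mathbb R$ chosen before the $n$ runs.

*Proof.* Say that an admissible execution $x$, with $d=x-v$, is *regular up to $j$* if:

- its comparisons before operation $j$ have the outcomes of the reference;
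- $\Phi_j(d,d)\leqslant\theta u$;
- $|d_i|\leqslant|v_i|/4$ for all $i\leqslant j$.

It is regular up to $N+1$ if it is regular up to $N$ and its remaining comparisons also agree with the reference. If an execution is regular up to $j-1$ and reaches operation $j$, then its operands are in the box, so that operation is defined.

Let $j\leqslant N+1$ be the first index at which some admissible execution is not regular. Put $j=N+2$ if there is none. This index does not depend on the $n$ runs.

*Tameness before $j$.* Let $x$ be admissible and $i\leqslant\min(j-1,N)$. The number $y_i=\varphi_i(x)$ is the $i$-th value of the admissible execution obtained by setting $\eta_i=0$. Hence $|y_i|\leqslant\frac54|v_i|$. In (6), $b_i$ is the sum of $\eta_iy_i$ and the remainder bounded in (3). Over these indices, $b$ therefore vanishes wherever $v$ does, and
$$\|b/v\|\leqslant\theta u+\tfrac54\cdot\tfrac12\theta u=\tfrac{13}8\theta u.\tag{8}$$
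So the first $\min(j-1,N)$ values of every admissible execution form a tame vector.

Suppose first that $j\leqslant N+1$. We show that the test accepts with probability at most $\alpha_n$. There are three cases.

**Case 1: some admissible $x$ disagrees with the reference at a comparison between operations $j-1$ and $j$.** Let $f$ be the difference tested by the first such comparison. It is an affine function of the first $j-1$ values. On a good run, $f(X)$ has the sign of $f(v)$, whereas $f(x)$ does not. For $\Psi=f$ or $\Psi=-f$, every good run thus has $\Psi(X)<\Psi(x)$. By Lemma 2, a run is good with probability at most $1-q$. The test accepts with probability at most $(1-q)^n$.

**Case 2: Case 1 does not occur, and some admissible $x$ has $\Phi_j(d,d)>\theta u$.** Examine the runs in order. Call a run a *success* if it is not good or if $\Psi(X)\geqslant\Psi(x)$, where initially
$$\Psi(y)=\Phi_j(y-v,\,d).$$
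If the first success is a good run $k$, use
$$\Psi(y)=\Phi_j(d^k,\,y-v)$$
for the later runs. If it is not good, count all later runs as successes.

Both functions are convex on $\mathbb R^{j-1}$. By Lemma 2, each run is a success with probability at least $q$, conditionally on the earlier runs. The probability of fewer than two successes is thus at most that of a binomial variable with parameters $n$ and $q$, which is $\alpha_n$.

Let $k<l$ be the first two successes. If either run is not good, the test rejects. Otherwise
$$\Phi_j(d^k,d^l)\geqslant\Phi_j(d^k,d)\geqslant\Phi_j(d,d)>\theta u,$$
and the test rejects by (5).

**Case 3: neither of the previous cases occurs.** Then some admissible $x$ has $|d_j|>|v_j|/4$. If this remains true after setting $\eta_j=0$, make that change. Otherwise $|\varphi_j(x)|\leqslant\frac54|v_j|$. In both situations (8) extends to index $j$, because $\Phi_j(d,d)\leqslant\theta u$. So $(x_1,\dots,x_j)$ is tame. With $\Psi(y)=|y_j-v_j|$, every good run has $\Psi(X)<\Psi(x)$. As in Case 1, the test accepts with probability at most $(1-q)^n$.

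Suppose now that $j=N+2$. Then item 1 holds, and every admissible execution is tame in $\mathbb R^N$. For a convex $\Psi$ and an admissible $x$, Lemma 2 gives
$$\mathbb P\big(\text{the test accepts and }\max_k\Psi(X^k)<\Psi(x)\big)\leqslant(1-q)^n.$$
Take a sequence of admissible executions along which $\Psi$ increases to its supremum. The corresponding events increase, so the bound also holds with $\sup_x\Psi(x)$ in place of $\Psi(x)$. This proves the last assertion of the theorem.

Applied to the result of the program and to its opposite, the bound shows that the test accepts while item 2 fails with probability at most $2(1-q)^n$. This is at most $\alpha_n$ because $n\geqslant(1-q)/q$. $\square$

Taking for $\Psi$ the distance to the reference in any norm bounds the error of a whole output field, with no increase in $n$.

**Corollary 1.** In the setting of Theorem 1:

- **(a)** Suppose that the program uses only basic operations, $M\geqslant1$ of them nonlinear, and that the reference is an IEEE or MCA run. If every operand of a nonlinear operation satisfies $|d_a^k|\leqslant2^{-s}|v_a|$ in every run, with $s$ as in (4), then (T3) holds.
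- **(b)** Take the IEEE run as the reference, with result $x_{\rm ieee}\neq0$. Except with probability $\alpha_n$, either the test rejects or $|x_{\rm real}/x_{\rm ieee}-1|\leqslant2^{-\hat s_{\rm B}}$.
- **(c)** If $P-t\geqslant10+\frac12\log_2N$, Theorem 1 covers simultaneously all executions whose relative local errors are at most $2^{1-P}$. These include every choice of rounding modes and every contraction of products and sums into fused multiply-adds.

*Proof.* For (a), each product $\max_kL_i\cdot\max_kL_i'$ is at most $\frac834^{-s}|\varphi_i(v)|\leqslant4^{1-s}|v_i|$. Hence $D\leqslant2^{t+2-2s}\sqrt M\leqslant\theta$. For (b), all samples lie within $2^{-\hat s_{\rm B}}|x_{\rm ieee}|$ of $x_{\rm ieee}$, and so does every point between them. For (c), $\sqrt N\,2^{1-P}\leqslant\theta u/2$. $\square$

*Remark.* Theorem 1 fails for the two other usual stochastic arithmetics, even when $D=0$. Let $\beta>0$ be tiny. Under unbiased stochastic rounding, all runs of $(1+\beta)-1$ return $0$ with high probability. Under equiprobable CESTAC rounding, adding $\beta$ to $1$ repeatedly, $m$ times, gives a value above the exact one with probability $1-2^{-m}$. The proof uses both that MCA noise is nearly centered and that its amplitude is bounded below.

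### 4.4 Acceptance of well-conditioned computations

We now show that the test is not vacuous. Consider a program with basic operations whose exact execution $x$ has $N$ operations and $N'$ comparisons. Let $f$ range over its $N$ values and the $N'$ compared differences, and assume that none of them is zero. View $f$ as a function of the relative local errors $\eta$ along the exact path, and put
$$K_f=\frac{\|\nabla_\eta f\|_2}{|f|}\bigg|_{\eta=0},\qquad K=\max_fK_f.$$
These are true derivatives. They account for the cancellations between propagated errors that interval arithmetic loses.

**Proposition 1.** Assume (1), and take an MCA run as the reference. Let $0<\beta<1$ and $\Lambda=2+4\sqrt{2\ln(2(n+1)(N+N')/\beta)}$. If
$$t\geqslant2\log_2(\Lambda K)+\tfrac12\log_2N+14,$$
then, with probability at least $1-\beta$, the ordinary test accepts and each $f$ has relative error at most $\Lambda K_fu$ in every run.

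*Proof.* Put $\delta=\Lambda Ku$, so that $\delta^2\sqrt N\leqslant2^{-14}u$. Linearize at $x$. As in (7), as long as a run follows the exact path, its error on $f$ is $\sum g_i(\varepsilon_i+R_i)$, where $\sum g_i^2x_i^2=K_f^2f(x)^2$.

Put $\tilde\varepsilon_i=\varepsilon_i$ if the run has followed the exact path and $|Y_i|\leqslant2|x_i|$. Put $\tilde\varepsilon_i=0$ otherwise. By (2), $|\tilde\varepsilon_i|\leqslant4u|x_i|$, and its conditional mean is at most $2u\gamma^2|x_i|$ in absolute value. The Azuma–Hoeffding inequality, (1) and a union bound show that, with probability at least $1-\beta$,
$$\left|\sum g_i\tilde\varepsilon_i\right|\leqslant(\Lambda-1)K_fu\,|f(x)|$$
for every $f$ and all $n+1$ runs.

On this event we argue by induction along the execution. If the earlier values have relative errors at most $\delta$, the remainders up to the current step satisfy $\|R/x\|\leqslant4\delta^2\sqrt N\leqslant u$. They contribute at most $K_fu|f(x)|$ to the error on $f$.

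At an operation, this gives $|Y_i-x_i|\leqslant(\delta+4u)|x_i|\leqslant|x_i|$. Thus $\tilde\varepsilon_i=\varepsilon_i$, and the claimed bound holds for $X_i$. At a comparison, the relative error is at most $\delta<1$, so the outcome is correct.

Finally, any two runs agree within a relative distance $4\delta$ on every value. This gives (T2) and (4), and Corollary 1(a) gives (T3). $\square$

**Application.** In the example of Section 2.3, the four products involve only constants, so the division is the only nonlinear operation. By (2), any two runs have denominators within a relative distance $5.1\cdot10^7u$, and numerators within $1.3\cdot10^7u$. Hence $D<2^{52-t}$ for $t\geqslant60$. With $t=60$ and `binary128` arithmetic the ordinary test always accepts. The range of 93 samples then contains the exact result for the stored inputs with probability at least 95%.

## 5 Accuracy below the Threshold

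One might expect the model error to grow gradually when (4) is relaxed. We show that a constant number of bits separates validity from complete failure. The construction first turns the bias of squared errors into a small displacement between the samples and the exact value. It then squares this displacement repeatedly, while keeping the samples close together.

**Theorem 2.** There are absolute constants $c,C,t_0>0$ with the following property. Let $t\geqslant t_0$, let $m$ be a power of two with $t\leqslant m\leqslant2^t$, and let $s\geqslant t/2$ be an integer such that
$$b:=\frac t2+\frac14\log_2m-s\geqslant6.$$
Assume (1) with $N=25m$. There is a program without comparisons, with FP constants and at most $25m$ additions, subtractions and multiplications, such that:

1. it has between $m$ and $3m$ nonlinear operations, and $x_{\rm real}=2$;
2. for every $n$, with probability at least $1-(n+1)\,C\exp(-c\,16^b)$, an MCA reference run and $n$ further runs all return values in $[1-8u,\,1+8u]$, satisfy (T1) and (T2), share $s-2$ bits on the operands of all nonlinear operations, and have $D\leqslant8\cdot4^b$.

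*Proof.* Put $\delta=2^{-s}$, $\omega=256u$ and $\kappa=4^b=\delta^2\sqrt m/u$. The hypotheses give
$$u^{3/4}\leqslant\delta\leqslant u^{1/2},\qquad2^{12}\leqslant\kappa\leqslant\sqrt m,\qquad\gamma\leqslant t^{-1/4}.$$
Below, implied constants are absolute, and $o(1)$ is uniform as $t\to\infty$. In particular $u=o(\delta)$.

*Sources.* A source evaluates, in four operations,
$$A=\frac{\delta}{2u}\times\Big(\big(1\times\tfrac32\big)-\big[\tfrac32-\omega\big]\Big)+[1-128\delta].$$
Square brackets and fractions denote precomputed constants. The exact value is $1$. The first operation has noise amplitude $2u$, so an MCA run obtains $A=1+\delta(\xi+o(1))$, where $\xi$ is the random number of that operation.

*Blocks.* A block has parameters $g$ and $\mu$, with $0<g\leqslant384/\delta$ and $0\leqslant\mu\leqslant\delta^2$. It has $r$ inputs $A_i=1+z_i$, where $r\leqslant m$ is a power of two. For each $i$ it computes
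$$U_i=\big((A_i\times A_i)-(2\times A_i)\big)+[1+\omega].$$
It sums the $U_i$ pairwise, multiplies the sum by $[g/r]$, and adds $[1-g(\omega+\mu)]$. In exact arithmetic its output is $1+z'$, with
$$z'=g\Big(\frac1r\sum z_i^2-\mu\Big).$$

Suppose that $|z_i|\leqslant\delta$ for all $i$ in an MCA run. By (2), the first three operations in $U_i$ contribute an error $\zeta_i$ with $|\zeta_i|\leqslant9u$. Given the inputs, the $\zeta_i$ are independent, and their means are at most $5u\gamma^2\leqslant\delta^2/\kappa$ in absolute value. By Hoeffding's inequality, their average $\bar\zeta$ satisfies
$$\mathbb P\left(|\bar\zeta|>(\kappa^{-1}+y)\,\delta^2\right)\leqslant2\exp\left(-\frac rm\cdot\frac{\kappa^2y^2}{162}\right)\qquad(y>0).\tag{9}$$

Before its own perturbation, $U_i$ equals $\omega+z_i^2+\zeta_i$, which is within 4% of $\omega$. That perturbation, the summation of these positive terms and the scaling multiply each term by $1+O(tu)$. The last addition has a result $1+o(1)$, and hence an error $O(u)$. Since $gtu^2=O(u)$, the run obtains
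$$z'=g\Big(\frac1r\sum z_i^2-\mu+\bar\zeta\Big)+O(u).\tag{10}$$

*Creating the displacement.* Block $0$ takes $m$ separate sources, with $g=384/\delta$ and $\mu=\delta^2/12$. Write its output as $1+z^{(1)}$. In exact arithmetic, $z^{(1)}=-32\delta$.

In an MCA run, require
$$\Big|\frac1m\sum\xi_i^2-\frac1{12}\Big|\leqslant2^{-10}\qquad\text{and}\qquad|\bar\zeta|\leqslant2^{-10}\delta^2.$$
By Hoeffding's inequality, $m\geqslant\kappa^2$, and (9) with $y=2^{-11}$, this fails with probability at most $4e^{-c\kappa^2}$. When it holds, (10) gives $|z^{(1)}|\leqslant(\frac34+o(1))\delta\leqslant\delta$.

*Amplifying the displacement.* Let $J=\lceil\log_2t\rceil+1$. For $1\leqslant j<J$, block $j$ has $r=\max(1,m2^{-j})$ inputs, all equal to $1+z^{(j)}$. Its parameters are $g=2^{-j-2}/\delta$ and $\mu=0$, and its output is $1+z^{(j+1)}$.

In exact arithmetic, $z^{(j+1)}=2^{-j-2}(z^{(j)})^2/\delta$. By induction,
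$$|z^{(j)}_{\rm real}|=\delta\cdot2^{\,j+3+2^{j-1}}.$$

In an MCA run, require $|\bar\zeta|\leqslant2^j\delta^2$ in block $j$. If $|z^{(j)}|\leqslant\delta$, then (9) with $y=2^{j-1}$ shows that this fails with probability at most $2\exp(-c\,2^j\kappa^2)$. When it holds, (10) gives
$$|z^{(j+1)}|\leqslant2^{-j-2}(1+2^j)\,\delta+O(u)\leqslant\delta.$$
Call a run *typical* if it meets the requirements of all blocks. Summing the failure probabilities shows that a run is typical with probability at least $1-Ce^{-c\kappa^2}$.

*Output.* The number $h=1/z^{(J)}_{\rm real}$ is a power of two, and $h\leqslant u/\delta$. With $A$ the output of the last block, the program returns $((h\times A)+1)-h$. Its exact result is $2$. In a typical run, $|hz^{(J)}|\leqslant u$ and the last three operations add an error of at most $(4+o(1))u$. The result is therefore within $8u$ of $1$.

*Verification.* The nonlinear operations are the squarings. Their number lies between $m$ and $2m+J\leqslant3m$. A block has $5r+1\leqslant6r$ operations, so the program has at most $4m+18m+3\leqslant25m$. Each constant is a power of two, three times a power of two, or a multiple of $u$ in $(0,2)$. It is thus representable.

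In a typical run, each value is within 5% of a fixed nonzero number. Any typical runs therefore satisfy (T2). The operands of the squarings lie in $[1-\delta,1+\delta]$, so they agree within a relative distance $4\delta$. Finally,
$$D\leqslant2^t\sqrt{3m}\,(2\delta)^2(1+o(1))\leqslant8\kappa.$$
A union bound over the $n+1$ runs completes the proof. $\square$

For a fixed number of runs and a fixed failure probability, $b$ can be taken bounded independently of $t$ and $m$. Neither coefficient $\frac12$ nor $\frac14$ in (4) can therefore be lowered, and $\theta$ in (T3) cannot be replaced by a large constant. The program has no branch, no division and no value without significant bits. The traditional self-validation rule, transposed to MCA, would accept it.

One could try to screen such programs by some other efficient analysis. Recall that PosSLP [ABKM09] asks whether a straight-line program over $+,-,\times$, starting from the constant $1$, computes a positive integer. To our knowledge, no polynomial-time algorithm for it is known, even a randomized one.

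**Corollary 2.** Fix $n$ and $\beta>0$. There are a constant $D_0$ and a polynomial-time map from PosSLP instances to programs and precisions satisfying (1), with the following properties. With probability at least $1-\beta$, an MCA reference run and $n$ further runs all return $1$, satisfy (T1) and (T2), and have $D\leqslant D_0$. The exact result is $2$ if the instance computes a positive integer, and $1$ otherwise.

*Proof.* Let $b_0\geqslant6$ satisfy $(n+1)C\exp(-c\,16^{b_0})\leqslant\beta$. Take for $t=m$ the first power of two that exceeds both the size of the instance and a large constant. Take $P=2t$, and choose $s$ so that $b_0\leqslant b<b_0+1$. Let $E$ be the output of the program of Theorem 2.

Represent an integer $y$ by the value $1+y$, so that in exact arithmetic $E$ represents $1$. Represent a product by
$$A\otimes A'=\big(((A\times A')+2)-A\big)-A'.$$
Represent a sum by $((A+A')-1)\otimes E$, and a difference by $((A+1)-A')\otimes E$. Return the constant $2$ if the last value exceeds $\frac32$, and the constant $1$ otherwise. The exact execution evaluates the instance and returns the claimed result.

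In an MCA run, if $A$ and $A'$ are within $50u$ of $1$, then by (2) $A\otimes A'$ is within $(14+o(1))u\leqslant20u$ of $1$. If they are within $20u$ of $1$, then $(A+A')-1$ and $(A+1)-A'$ are within $50u$ of $1$. By induction, every representation in a typical run is within $20u$ of $1$, and the run returns $1$.

All new values are within $O(u)$ of $1$, $2$ or $3$, so (T2) holds. The $O(t)$ new products add $O(u\sqrt t)$ to $D$. We can take $D_0=8\cdot4^{b_0+1}+1$. $\square$

## 6 Conclusion and Future Works

Above the threshold $\frac t2+\frac14\log_2M+O(1)$, and under (1), (T1) and (T2), the range of a fixed number of MCA samples is a confidence interval for the exact result. In particular, the sanity check proposed in [S+21], which compares the samples with the IEEE run, becomes a guarantee when it is applied to intermediate values in this way. A constant number of bits below the threshold, MCA runs can agree almost perfectly on a wrong result.

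Several limitations remain. First, the threshold is optimal in the worst case, with an MCA reference run. A rejection does not show that a particular result is wrong, and a program that loses many bits may need a higher precision to be certified.

Second, (T1) and (T2) reject harmless unstable branches and intermediate values that are pure noise, such as converged residuals. Both are common in industrial codes. We have not measured how often the test accepts on such codes.

Finally, the proof needs guard bits and needs every operation to be perturbed. It does not cover variants of MCA that leave exact operations untouched. Corollary 1(c) covers changes of rounding, but not the reordering of sums caused by thread scheduling.

## References

- **[ABKM09]** E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38(5), 2009.
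- **[Bal86]** K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97(3), 1986.
- **[CHM21]** M. P. Connolly, N. J. Higham and T. Mary. Stochastic rounding and its probabilistic backward error analysis. *SIAM J. Sci. Comput.* 43(1), 2021.
- **[CV88]** J.-M. Chesneaux and J. Vignes. On the robustness of the CESTAC method. *C. R. Acad. Sci. Paris*, Série I, 855–860, 1988.
- **[GAA26]** R. J. George, W. Adkisson and A. Anandkumar. FloatLib: verified floating-point arithmetic and numerical computation in Lean. arXiv:2609.19352, 2026.
- **[JC08]** F. Jézéquel and J.-M. Chesneaux. CADNA: a library for estimating round-off error propagation. *Comput. Phys. Commun.* 178(12), 2008.
- **[Kah96]** W. Kahan. The improbability of probabilistic error analyses for numerical computations. UCB Statistics Colloquium, 1996.
- **[KF04]** V. Kreinovich and S. Ferson. A new Cauchy-based black-box technique for uncertainty in risk analysis. *Reliab. Eng. Syst. Saf.* 85, 2004.
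- **[KL94]** C. S. Kenney and A. J. Laub. Small-sample statistical condition estimates for general matrix functions. *SIAM J. Sci. Comput.* 15(1), 1994.
- **[LO95]** R. Latała and K. Oleszkiewicz. A note on sums of independent uniformly distributed random variables. *Colloq. Math.* 68(2), 1995.
- **[OEPS24]** P. de Oliveira Castro, E.-M. El Arar, E. Petit and D. Sohier. Error analysis of sum-product algorithms under stochastic rounding. arXiv:2411.13601, 2024.
- **[S+21]** D. Sohier, P. de Oliveira Castro, F. Févotte, B. Lathuilière, E. Petit and O. Jamond. Confidence intervals for stochastic arithmetic. *ACM Trans. Math. Softw.* 47(2), 2021. arXiv:1807.09655.
- **[SP97]** D. Stott Parker. Monte Carlo Arithmetic: exploiting randomness in floating-point arithmetic. Technical Report CSD-970002, UCLA, 1997.
- **[Vig04]** J. Vignes. Discrete stochastic arithmetic for validating results of numerical software. *Numer. Algorithms* 37, 2004.
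- **[Wil41]** S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12(1), 1941.

## A Tabulated numbers of runs

The table gives the smallest $n$ for which $\alpha_n\leqslant\alpha$ in Theorem 1. The reference run is not counted.

| Confidence level $1-\alpha$ | Ordinary test ($q=1/20$) | Strict test ($q=2/5$) |
|---|---|---|
| 0.95 | 93 | 10 |
| 0.99 | 130 | 14 |
| 0.999 | 181 | 19 |
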